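\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\I}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{On Cyclical Monotonicity and Amenability\\ in the Monge--Kantorovich Transport Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider transport along a countable Borel equivalence relation $R$ which preserves the common marginal. A cyclically monotone plan need not be optimal in this setting, and we examine two substitutes. For costs finite on the whole relation, the plan might have Kantorovich potentials whose \emph{sum} is measurable. For costs allowing finitely many destinations per point, it might become optimal once an arbitrarily small mass is discarded. We prove that each substitute holds for all cyclically monotone plans on all class-bijective extensions of $R$ if and only if $R$ is amenable. Each of them therefore characterizes amenable groups through their free actions, and so does Kingman's decomposition of subadditive processes. A version for cycles of bounded length needs no extension and characterizes the hyperfinite families of graphs of bounded degree.
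\end{abstract}

\section{Introduction}

This article is about transport costs which are infinite on most of the product space. The standard examples, due to Ambrosio and Pratelli \cite{AP} and to Beiglb\"ock, L\'eonard and Schachermayer \cite{BLSa,BLSb}, let mass move only along the orbits of an irrational rotation. They show that a cyclically monotone plan need not be optimal and that Borel dual optimizers need not exist.

Still, a good deal of duality survives in them. A single Borel function $h(x,y)$ takes over the role of $\phi(x)+\psi(y)$. In the example of \cite{AP} the offending plan also becomes optimal after an arbitrarily small mass is discarded, and this kind of relaxation is known to remove every duality gap \cite[Theorem 1.2]{BLSa}. One may hope that these are general facts, so that the rotation displays the only way in which cyclical monotonicity can go wrong. We show that they are instead manifestations of amenability.

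\medskip

Section 2 starts from the finite case, formulates the two questions and states the answers. The setting is a countable Borel equivalence relation $R$ preserving the common marginal. Theorem \ref{main} says that either of the two properties holds on all extensions of $R$ precisely when $R$ is amenable. Here the first property is asked of costs finite on the whole relation, and the second of costs with finitely many destinations per point. Theorem \ref{short} is a quantitative form for graphs of bounded degree, finite or not.

\medskip

Section 3 contains the positive results. It also gives, for every such $R$ and every cost finite exactly on $R$, a necessary and sufficient condition for a given plan to have a function $h$ as above.

\medskip

Section 4 contains the main construction. On the Bernoulli extension of an arbitrary non-amenable relation we build a cost for which the identity is cyclically monotone, but for which no function $h$ exists. The cheaper competitor is a product of two maps of orders three and two. The construction covers groups without free subgroups, and it covers actions on which an example of the Ambrosio--Pratelli type is impossible.

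The passage to an extension cannot be dropped for subadditive processes which are integrable along each group element (Proposition \ref{torsion}). We do not know whether it can be dropped from Theorem \ref{main} as stated. Theorem \ref{short} does not use it.

\section{The finite case}

Given a cost $c$ with values in $[0,\infty]$, a set $\Gamma\subseteq\{c<\infty\}$ is \emph{$k$-cyclically monotone} if
\[
\sum_{i=1}^n c(x_i,y_i)\le\sum_{i=1}^n c(x_{i+1},y_i),\qquad x_{n+1}=x_1,
\]
for all $n\le k$ and $(x_i,y_i)\in\Gamma$. It is \emph{cyclically monotone} if this holds for every $k$. We write $\phi\oplus\psi$ for the function $\phi(x)+\psi(y)$. On a finite set, the following classical fact settles everything.

\begin{lemma}\label{finite}
Let $F$ be finite, let $c:F\times F\to[0,\infty]$, and let $\Gamma$ be $|F|$-cyclically monotone. Then there are $\phi,\psi:F\to\R$ with $\phi\oplus\psi\le c$ and with equality on $\Gamma$.
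\end{lemma}

\begin{proof}
Take two copies of $F$. Draw an arc of length $c(x,y)$ from $y$ to $x$ whenever this number is finite, and an arc of length $-c(x,y)$ from $x$ to $y$ for $(x,y)\in\Gamma$. Simple circuits have non-negative length, hence so do all circuits. Let $u(v)$ be the least length of a path, possibly empty, ending at $v$. Put $\phi=u$ on the first copy and $\psi=-u$ on the second.
\end{proof}

The potentials are given by a formula. Applied on all classes of a Borel equivalence relation with finite classes, the lemma therefore produces Borel functions.

Now let $X=Y$ be a Polish space, $\mu=\nu$ a Borel probability measure, and $c:X\times X\to[0,\infty]$ a Borel function. Plans are elements of $\Pi(\mu,\mu)$, and $\pi_0$ denotes the identity plan. A plan is \emph{finite} if its cost is finite. It is called ($k$-)cyclically monotone if it is finite and carried by a Borel set with that property. A \emph{part} of a plan is its restriction to a Borel set. A part is \emph{optimal} if it is cheapest among the measures with the same marginals.

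The next lemma is the truncation argument of \cite{ST}.

\begin{lemma}\label{trunc}
Let $\phi,\psi:X\to[-\infty,\infty)$ be Borel with $\phi\oplus\psi\le c$. Their truncations $\phi^M,\psi^M$ to $[-M,M]$ satisfy the same inequality. The restriction of a finite plan to $\{\phi\oplus\psi=c\}$ is optimal.
\end{lemma}

\begin{proof}
We have $\phi^M\oplus\psi^M\le(\phi\oplus\psi)_+\le c$. On the contact set $\phi^M\oplus\psi^M$ is non-negative and tends to $c$. Its integral depends only on the marginals, so Fatou's lemma gives the claim.
\end{proof}

By a \emph{relation} we mean a Borel equivalence relation $R\subseteq X\times X$ which is the union of the graphs of $\mu$-preserving Borel bijections $g_1,g_2,\dots$. By the Feldman--Moore theorem these are exactly the countable measure preserving Borel equivalence relations; see \cite{KM} for this and the other standard facts below. The measure
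\[
\m(E)=\int\#\{y:(x,y)\in E\}\,d\mu(x),\qquad E\subseteq R,
\]
is invariant under $(x,y)\mapsto(y,x)$. This is the \emph{mass transport principle}. Every null set lies in an $R$-invariant null set, and we discard such sets without mention.

The relation is \emph{amenable} if it is an increasing union of Borel equivalence relations $R_n$ with finite classes. This agrees with the other usual definitions \cite{CFW}. The orbit relation of a free measure preserving action of a countable group is amenable if and only if the group is.

An \emph{extension} of $R$ is a relation on a space $(\tilde X,\tilde\mu)$, together with a measure preserving Borel map $\tilde X\to X$ which sends each class bijectively onto a class of $R$. The \emph{Bernoulli extension} attaches independent uniform labels to the points of each class. Thus $\tilde X$ consists of the pairs $(x,\omega)$ with $\omega\in[0,1]^{[x]_R}$, and $(x,\omega)$ is equivalent to $(y,\omega)$ for $y\in[x]_R$; see \cite{BHI}. A cost on an extension may be read as a stationary random cost on $R$.

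We consider costs with $\{c<\infty\}\subseteq R$. Such a cost is \emph{full} if $\{c<\infty\}=R$. It is \emph{locally finite} if for each $x$ there are only finitely many $y$ with $c(x,y)<\infty$.

A function $h:R\to\R$ is \emph{split} if $h=\phi\oplus\psi$ on $R$ for some real functions $\phi,\psi$, \emph{not necessarily measurable}. Equivalently,
\[
h(x,y)+h(x',y')=h(x,y')+h(x',y)
\]
within each class. A \emph{calibration} of a plan $\pi$ is a split Borel function $h$ with $h\le c$ on $R$ and $h=c$, $\pi$-a.s.

In the example of \cite{AP} the cost equals $a$ on the diagonal of $\R/\Z$, equals $b$ on the graph of an irrational rotation $x\mapsto x+\alpha$, and is infinite elsewhere. Both graphs are cyclically monotone, although only one is optimal if $a\ne b$. Both are calibrated by $h(x,x+k\alpha)=a+k(b-a)$. The function $h$ of \cite[Section 3]{BLSb} is split and Borel as well. This suggests two questions.

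\medskip

\noindent{\bf (CAL)} Does every cyclically monotone plan for a full cost have a calibration?

\medskip

\noindent{\bf (AO)} Is every cyclically monotone plan for a locally finite cost \emph{almost optimal}, i.e.\ does it have optimal parts of mass arbitrarily close to one?

\medskip

Let us review what is known. Cyclical monotonicity implies optimality if $\{c=\infty\}$ is the union of a closed set and a product null set \cite{BGMS}, and under an order-theoretic condition of Bianchini and Caravenna \cite{BC}; see the survey \cite{DKW}. The existence of potentials with no measurability requirement is characterized in \cite{ASW}. For a full cost such potentials always exist, class by class, so (CAL) is purely a question of measurability. In \cite[Theorem 2.2]{BLSb} one finds dual optimizers whose regular part is an almost sure limit of sums $\phi_n\oplus\psi_n$. That result concerns the optimal value, and does not address cyclically monotone plans which miss it. To our knowledge neither question has been answered.

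Call $d:R\to\R$ \emph{subadditive} if $d(x,z)\le d(x,y)+d(y,z)$ within each class, and \emph{additive} if equality holds.

\begin{theorem}\label{main}
For a relation $R$ the following are equivalent.
\begin{enumerate}
\item[(i)] $R$ is amenable.
\item[(ii)] On every extension of $R$, each cyclically monotone plan for a full cost has a calibration.
\item[(iii)] On every extension of $R$, each cyclically monotone plan for a locally finite cost is almost optimal.
\item[(iv)] On every extension of $R$, for each cyclically monotone plan $\pi$ for a locally finite cost $c$ there are bounded Borel functions with $\phi_n\oplus\psi_n\le c$ and $\phi_n\oplus\psi_n\to c$, $\pi$-a.s.
\item[(v)] On every extension of $R$, each subadditive Borel function dominates an additive Borel function.
\end{enumerate}
If $R$ is amenable, the calibration in (ii) may be taken to be a pointwise limit of sums of Borel functions.

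If $R$ is not amenable, then (ii)--(v) all fail on the Bernoulli extension. The plan is $\pi_0$. In (ii) the cost is integer valued on the relation, with $c(x,g_jx)\le j+6$. In (iii) and (iv) it takes the values $0,1,3$ on the graphs of three measure preserving bijections and is infinite elsewhere.
\end{theorem}

\begin{corollary}\label{groups}
A countable group $G$ is amenable if and only if any one of the properties in (ii)--(v) holds for the orbit relations of all its free measure preserving actions. If $G$ is not amenable, they all fail for the shift on $[0,1]^G$, and (v) fails for a function $d$ such that $d(x,gx)$ is bounded in $x$ for each $g\in G$.
\end{corollary}

For $G=\Z$, assertion (v) is a form of Kingman's decomposition of subadditive processes \cite{Kin}.

We now return to finite problems. A \emph{graphing} is a Borel graph $\G$ whose edges lie in a relation. A finite graph with uniform measure is an example. We call $\G$ \emph{$(\eps,n)$-hyperfinite} if deleting a Borel set of measure at most $\eps$ leaves components with at most $n$ points. A cost has \emph{range} $r$ if it is infinite on pairs at graph distance greater than $r$.

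\begin{theorem}\label{short}
Let $\G$ be a graphing with degrees at most $\Delta$, where $\Delta\ge1$, and let $0<\eps<1$.
\begin{enumerate}
\item[(a)] If $\G$ is $(\eps,n)$-hyperfinite, then every $n$-cyclically monotone plan for a cost of range $r$ has an optimal part of mass at least $1-(\Delta+1)^r\eps$.
\item[(b)] There is $r=r(\Delta,\eps)$ with the following property. If $\G$ is not $(\eps,n)$-hyperfinite, and $k\ge1$ satisfies $(\Delta+1)^{kr}\le n$, then there is a $\{0,1,3,\infty\}$-valued cost of range $r$ for which $\pi_0$ is $k$-cyclically monotone and has no optimal part of mass at least $1-\eps/50$.
\end{enumerate}
\end{theorem}

A family of graphings of bounded degree is called hyperfinite if for each $\eps$ one $n$ serves all its members \cite{Ele}. By Theorem \ref{short}, this holds exactly when for all $r$ and $\eps$ there is $k$ such that, throughout the family, $k$-cyclically monotone plans for costs of range $r$ have optimal parts of mass at least $1-\eps$.

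\medskip

The closest precedents come from other fields. In Lagrangian dynamics, Fathi and Maderna \cite{FM} showed by averaging that Ma\~n\'e's critical values of the universal and the abelian cover agree when the fundamental group is amenable. G.~and M.~Paternain \cite{PP} had shown that they may differ on a surface of genus two. Proposition \ref{kingman} and Example \ref{hausdorff} below are counterparts of these two facts. The new point is the converse for \emph{every} non-amenable relation.

The theorem of Gaboriau and Lyons \cite{GL}, extended in \cite{BHI}, finds a free action of a free group inside the Bernoulli extension of an ergodic non-amenable relation. Alpeev \cite{Alp} used it to characterize amenability by the extension of invariant random orders. Such a subrelation yields counterexamples along its own orbits. It gives no control over the remaining pairs, which in (ii) and (v) must receive finite values without creating a profitable cycle. We therefore argue directly, borrowing from this circle of ideas the device of making closed paths rare by passing to a high power of a random walk \cite{PS}. Finally, Theorem \ref{short}(b) is akin to the lower bound of Bender and Ron \cite{BR} for testing acyclicity, but it applies to every non-hyperfinite family.

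\section{Measurable sums of potentials}

An extension of an amenable relation is amenable, since the $R_n$ can be pulled back. So for the positive half of Theorem \ref{main} it suffices to work on an amenable $R=\bigcup_nR_n$ itself.

\begin{proof}[Proof of (i)$\Rightarrow$(iii), (iv) in Theorem \ref{main}, and of Theorem \ref{short}(a)]
Let $c$ be locally finite, and let $\pi$ be carried by a cyclically monotone Borel set $\Gamma$. The sets
\[
X_n=\{x:(x,y)\in R_n\text{ whenever }c(x,y)<\infty\}
\]
increase to $X$. Apply Lemma \ref{finite} on each class of $R_n$, and redefine $\phi$ to be $-\infty$ outside $X_n$. We obtain Borel functions with $\phi_n\oplus\psi_n\le c$ everywhere and with equality on $\Gamma\cap(X_n\times X)$. By Lemma \ref{trunc} the part of $\pi$ on $X_n\times X$ is optimal, which is (iii). Truncate at a level so high that equality is lost on a set of $\pi$-measure at most $2^{-n}$. The Borel--Cantelli lemma then gives (iv).

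For Theorem \ref{short}(a), let $Z$ be the deleted set. Use the components of $\G\setminus Z$ and the singletons of $Z$ in place of the classes of $R_n$. In place of $X_n$ use the set of points at distance greater than $r$ from $Z$. Its complement has measure at most $(\Delta+1)^r\eps$.
\end{proof}

\begin{proposition}\label{kingman}
If $R$ is amenable and $d$ is subadditive and Borel, there are Borel functions $v_n$ such that $v_n(y)-v_n(x)$ converges on $R$ to an additive function $\varrho\le d$.
\end{proposition}

\begin{proof}
Let $o_n(x)$ be the least point of $[x]_{R_n}$ in a Borel linear order, and put $u_n(x)=d(o_n(x),x)$. On $R_n$ we have
\[
-d(y,x)\le u_n(y)-u_n(x)\le d(x,y).
\]
Hence the functions $\varrho_n=(u_n(y)-u_n(x))\I_{R_n}$ are dominated by $|d(x,y)|+|d(y,x)|$. This bound is square integrable for some finite measure equivalent to $\m$. By Mazur's lemma, suitable convex combinations of $\varrho_n,\varrho_{n+1},\dots$ converge $\m$-a.e. Let $v_n$ be the same convex combinations of $u_n,u_{n+1},\dots$. Each pair of $R$ lies in $R_n$ for large $n$, and the assertion follows.
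\end{proof}

\begin{proof}[Proof of (v)$\Rightarrow$(ii)]Let $c$ be full and let $\Gamma$ be a cyclically monotone Borel set carrying $\pi$. Its projections have full measure. We may thus choose Borel maps $S,S'$ with
\begin{equation}\label{partners}
(x,Sx)\in\Gamma,\qquad(S'y,y)\in\Gamma
\end{equation}
for all $x$ and $y$. Following Rockafellar's construction, put
\[
d(x,x')=\inf\sum_{i=0}^{n-1}\big[c(x_{i+1},y_i)-c(x_i,y_i)\big],
\]
where $n\ge1$, $x_0=x$, $x_n=x'$, and $(x_i,y_i)\in\Gamma$ for $i<n$, all points lying in one class. This is a countable infimum, hence Borel. It is less than $\infty$ and satisfies the triangle inequality. Cyclical monotonicity gives $d(x,x)\ge0$, so $d$ is real valued.

Let $\varrho\le d$ be additive and Borel, and define
\[
h(x,y)=c(S'y,y)+\varrho(S'y,x).
\]
This function is split and Borel. From $d(S'y,x)\le c(x,y)-c(S'y,y)$ we get $h\le c$. For $(x,y)\in\Gamma$ we also have $d(x,S'y)\le c(S'y,y)-c(x,y)$, which gives $h(x,y)\ge c(x,y)$. So $h$ is a calibration. If $\varrho$ comes from Proposition \ref{kingman}, then $h$ is the pointwise limit of $v_n(x)+[c(S'y,y)-v_n(S'y)]$.
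\end{proof}

What does a calibration certify when $R$ is arbitrary? Let $c$ be full and let $\pi$ be a finite plan. It has a density $p$ with respect to $\m$. Put $\Gamma=\{p>0\}$, choose $S,S'$ as in \eqref{partners}, and let $b(x,y)=c(S'y,Sx)$.

For a finite signed measure $\gamma$ on the quadruples $(x,y,x',y')$ of mutually equivalent points, consider the superposition of swaps
\[
\partial\gamma=\int\big(\delta_{(x,y)}+\delta_{(x',y')}-\delta_{(x,y')}-\delta_{(x',y)}\big)\,d\gamma .
\]
Call $\gamma$ \emph{admissible} if $b+c$, evaluated at each of the four pairs, is $|\gamma|$-integrable. The following is a Hahn--Banach duality in the spirit of \cite{Bav}.

\begin{theorem}\label{swaps}
A finite plan $\pi$ for a full cost has a calibration if and only if no plan $\pi+\partial\gamma$ with admissible $\gamma$ is cheaper than $\pi$. In particular, every finite optimal plan has a calibration.
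\end{theorem}

\begin{proof}
A calibration satisfies
\[
h(x,y)=h(x,Sx)+h(S'y,y)-h(S'y,Sx)\ge-b(x,y).
\]
Hence $|h|\le b+c$, and $\int h\,d(\partial\gamma)=0$ for admissible $\gamma$. For a plan $\pi'=\pi+\partial\gamma$ this gives $\int c\,d\pi'\ge\int h\,d\pi'=\int h\,d\pi=\int c\,d\pi$.

Conversely, let $\mathcal K$ be the set of Borel functions on $R$, modulo $\m$-null sets, with $-b\le h\le c$ and $h=c$ on $\Gamma$. Division by $1+b+c$ identifies $\mathcal K$ with a non-empty, convex, weak-star compact subset of $L^\infty(\m)$.

Let $\mathcal L$ be the linear space of those $\gamma$ for which the four marginals of $|\gamma|$ are bounded by a multiple of $\mu$ and, for each of the four pairs $(u,v)$, the following quantities are $|\gamma|$-essentially bounded:
\begin{itemize}
\item[--] $b+c$ at $(u,v)$, $(S'v,Su)$, $(u,Su)$ and $(S'v,v)$;
\item[--] $1/p$ at those of $(u,v)$, $(u,Su)$, $(S'v,v)$ which belong to $\Gamma$.
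\end{itemize}
For $\gamma\in\mathcal L$ the functional $h\mapsto\int h\,d(\partial\gamma)$ is continuous on $\mathcal K$. The space $\mathcal L$ contains the image of $\mu|_E$ under $x\mapsto(x,g_ix,g_jx,g_lx)$ whenever the listed quantities are bounded for $x\in E$. They are finite everywhere. Hence a common zero of all these functionals is split, and so is a calibration.

Suppose that there is none. By compactness, finitely many of the functionals have no common zero on $\mathcal K$. Separation in finite dimensions yields $\gamma\in\mathcal L$ such that $\xi=\partial\gamma$ satisfies
\begin{equation}\label{sep}
0>\max_{h\in\mathcal K}\int h\,d\xi=\int c\,d\xi+\int_{R\setminus\Gamma}(b+c)\,d\xi_- .
\end{equation}
Let $\gamma'$ be the image of $\xi_-|_{R\setminus\Gamma}$ under $(x,y)\mapsto(x,y,S'y,Sx)$. Then $\gamma+\gamma'$ is admissible. Put $\xi'=\partial(\gamma+\gamma')$. The new swaps cancel $\xi_-$ outside $\Gamma$ and remove mass only from the pairs $(x,Sx)$ and $(S'y,y)$. By the definition of $\mathcal L$, the negative part of $\xi'$ is therefore bounded by a multiple of $\pi$. As $c\ge0$, the integral $\int c\,d\xi'$ is at most the right hand side of \eqref{sep}. For small $\eta>0$ the measure $\pi+\eta\xi'$ is a cheaper plan.
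\end{proof}

The swaps in Theorem \ref{swaps} may remove mass which other swaps supply. If these cancellations spread along a branching graph, the improvement need not be visible on any finite set. We exploit this in section 4. First we show that some source of randomness is needed there.

\begin{proposition}\label{torsion}
There is a non-amenable group $G$ with a free measure preserving action for which every subadditive Borel function $d$ with $d(\cdot,g\,\cdot)\in L^1(\mu)$ for all $g\in G$ dominates an additive Borel function.
\end{proposition}

\begin{proof}
Let $G$ be a finitely generated, residually finite, non-amenable torsion group \cite{Osi}. Choose a decreasing sequence of normal subgroups $G_n$ of finite index with trivial intersection. Let $G$ act on $X=\varprojlim G/G_n$ with Haar measure. For $y\in G/G_n$ let $d_n(g,y)$ be the mean of $d(x,gx)$ over the fibre of $y$. Then
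\[
d_n(g'g,y)\le d_n(g,y)+d_n(g',gy).
\]
If $gy=y$ and $g$ has order $q$, we get $0\le d_n(e,y)\le q\,d_n(g,y)$.

Fix $o\in G/G_n$ and put $u_n(y)=\inf\{d_n(g,o):go=y\}$. This is finite: if $g'y=o$, then $d_n(g,o)\ge-d_n(g',y)$ whenever $go=y$. Moreover
\[
-d_n(g^{-1},gy)\le u_n(gy)-u_n(y)\le d_n(g,y).
\]
Both bounds converge in $L^1(\mu)$ by martingale convergence. Along a diagonal subsequence, $u_n\circ g-u_n$ thus converges weakly in $L^1(\mu)$ for every $g$. The limits define an additive function below $d$.
\end{proof}

\section{A cyclically monotone plan without calibration}

\begin{definition}
A \emph{frame} on a relation $R$ consists of a Borel set $X_1$ and two Borel bijections $\sigma,\iota$ of $X_1$ with graphs in $R$, such that all orbits of $\sigma$ have three points and $\iota^2=\mathrm{id}$. The orbits of $\sigma$ are its \emph{triples}, and the two-point orbits of $\iota$ are its \emph{pairs}. The frame has \emph{size} $\theta>0$ if
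\begin{equation}\label{size}
\mu(X_1)\ge0.95\,\theta,\qquad\mu\{x\in X_1:\iota x=x\}\le0.1\,\theta .
\end{equation}
\end{definition}

We extend $\sigma$ and $\iota$ by the identity outside $X_1$. There are three kinds of \emph{steps}:
\begin{itemize}
\item[--] a $\sigma$-step leads from $x\in X_1$ to $\sigma x$ and has weight $2$;
\item[--] an $\iota$-step leads from $x$ to $\sigma y$, where $\{x,y\}$ is a pair; it has weight $-1$ and is said to \emph{use} this pair;
\item[--] an outer step leads from $x\in X$ to $g_jx$ and has weight $j+5$.
\end{itemize}
Let $c(x,y)$ be one plus the least weight of a step from $x$ to $y$, where staying at $x$ is also allowed, with weight $0$. Define $c_0$ in the same way without outer steps. Where no step exists, the cost is $\infty$.

Thus $c$ is full and $c(x,g_jx)\le j+6$. The cost $c_0\ge c$ takes values in $\{0,1,3,\infty\}$ and is finite exactly on the graphs of $\mathrm{id}$, $\sigma$ and $\sigma\iota$.

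A \emph{circuit} is a non-empty closed sequence of steps. It is \emph{reduced} if it uses no pair twice. If all circuits have non-negative weight, then $c(x,x)=1$ and the diagonal is cyclically monotone for $c$. Likewise, circuits of at most $k$ steps without outer steps govern $k$-cyclical monotonicity for $c_0$. It turns out to be easier to prove a stronger bound.

\begin{lemma}\label{six}
Let $1\le k\le\infty$. Suppose that every reduced circuit of at most $k$ steps which uses a pair has weight at least $6$. Then every circuit of at most $k$ steps has weight at least $6$. The same holds if outer steps are excluded throughout.
\end{lemma}

\begin{proof}
A circuit using no pair either contains an outer step or winds around a triple. In both cases its weight is at least $6$. For a circuit which is not reduced we argue by induction on its length. If it uses a pair twice in the same direction, it splits into two shorter circuits. Otherwise it has the form
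\[
(x\to\sigma y),\quad A,\quad(y\to\sigma x),\quad A',
\]
where $A$ leads from $\sigma y$ to $y$ and $A'$ leads from $\sigma x$ to $x$. Adding one $\sigma$-step closes each of $A$ and $A'$ to a shorter circuit. So each has weight at least $4$, and the total is at least $4+4-2=6$.
\end{proof}

\begin{lemma}\label{obstruction}
Consider a frame of size $\theta$ with $c_0(x,x)=1$ for all $x$. For either of the costs $c$ and $c_0$ the following hold.
\begin{enumerate}
\item[(a)] No part of $\pi_0$ of mass at least $1-\theta/25$ is optimal.
\item[(b)] Let $h$ be split and Borel, and let $\delta=1/20$. The set of those $x$ for which
\[
h(x,x)\ge1-\delta\quad\text{and}\quad h(x,y)\le c_0(x,y)+\delta\ \text{ for }y\in\{\sigma x,\sigma\iota x\}
\]
has measure less than $1-\theta/25$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B$ be a Borel set with $\mu(X\setminus B)\le\theta/25$. Let $B'$ be the union of the triples contained in $B$. Let $V$ consist of the points of $B'$ which are not paired with a point of $B'$. We have $\mu(X_1\setminus B')\le0.12\,\theta$, so \eqref{size} gives $\mu(B')\ge0.83\,\theta$ and $\mu(V)\le0.22\,\theta$. Therefore
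\begin{equation}\label{gain}
3\mu(V)\le0.8\,\mu(B').
\end{equation}

(a) The map which equals $\sigma\iota$ on $B'\setminus V$ and $\sigma$ on $V$ is a measure preserving bijection of $B'$. It costs at most $3\mu(V)$, whereas the identity costs $\mu(B')$. So the part of $\pi_0$ over $B$ can be improved.

(b) Suppose that the set in question is such a set $B$. Put $f(x)=h(x,\sigma x)$, so that $f\le3+\delta$ on $B'$. Since $h$ is split, the sum of $f$ over a triple in $B'$ equals the sum of $h(x,x)$, which is at least $3(1-\delta)$. In particular $f$ is bounded on $B'$. For a pair $\{x,y\}\subseteq B'$ we have
\[
f(x)+f(y)=h(x,\sigma y)+h(y,\sigma x)\le2\delta .
\]
Averaging first over triples and then over pairs, we obtain
\[
(1-\delta)\mu(B')\le\int_{B'}f\,d\mu\le\delta\mu(B')+3\mu(V).
\]
This contradicts \eqref{gain}.
\end{proof}

Before the general construction, here is its model case.

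\begin{example}\label{hausdorff}
Let $\sigma$ and $\iota$ be rotations of the sphere $S^2$, of orders three and two, which generate the free product $\Z/3*\Z/2$, as in Hausdorff's paradox. Let $\mu$ be the uniform measure. Consider the cost which is $1$ on the diagonal, $3$ on the graph of $\sigma$, $0$ on the graph of $\sigma\iota$, and $\infty$ elsewhere, taking the least value where graphs meet. It is lower semi-continuous. The plan $\pi_0$ is cyclically monotone, has no calibration, and has no optimal part of mass at least $24/25$.
\end{example}

Indeed, the action is free outside a countable set, and there we have a frame of size $1$. The graph whose vertices are the triples and whose edges are the pairs is a forest. Hence no reduced circuit without outer steps uses a pair, and Lemmas \ref{six} and \ref{obstruction} apply. Behind this example lies the Rademacher quasimorphism of $\mathrm{PSL}_2(\Z)$, which is unbounded on the powers of $\sigma\iota$ although every homomorphism to $\R$ vanishes.

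In general there is neither a free product nor a quasimorphism at our disposal, and we must also admit outer steps.

\begin{proposition}\label{frames}
Given $\Delta\ge1$ and $0<\eps<1$, there is $r$ such that the following holds for every graphing $\G\subseteq R$ with degrees at most $\Delta$.
\begin{enumerate}
\item[(a)] Suppose that $\G$ is not $(\eps,n)$-hyperfinite for any $n$. Then the Bernoulli extension of $R$ carries a frame of size $\theta\ge\eps/2$ in which every circuit has weight at least $6$.
\item[(b)] Suppose that $\G$ is not $(\eps,n)$-hyperfinite and that $k\ge1$ satisfies $(\Delta+1)^{kr}\le n$. Then $R$ itself carries a frame of size $\theta\ge\eps/2$ such that $c_0$ has range $r$ and every circuit of at most $k$ steps without outer steps has weight at least $6$.
\end{enumerate}
\end{proposition}

We first deduce the theorems and then prove the proposition.

\begin{proof}[End of the proofs of Theorems \ref{main} and \ref{short} and of Corollary \ref{groups}]
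Theorem \ref{short}(b) follows from Proposition \ref{frames}(b) and Lemma \ref{obstruction}(a).

Let $R$ be non-amenable, and let $\G_l$ be the graphing which joins $x$ to $g_jx$ for $j\le l$, loops being omitted. Suppose that for all $l$ and $\eps$ it were $(\eps,n)$-hyperfinite for some $n$. Then there would be Borel equivalence relations $R^l\subseteq R$ with finite classes such that $(x,g_jx)\in R^l$ for all $j\le l$, outside a set of $x$ of measure at most $2^{-l}$. By the Borel--Cantelli lemma, the relations $R_n=\bigcap_{l\ge n}R^l$ would show that $R$ is amenable.

So Proposition \ref{frames}(a) applies to some $\G_l$. For the resulting frame, $\pi_0$ is cyclically monotone for both $c$ and $c_0$. Lemma \ref{obstruction}(a) refutes (iii). Lemma \ref{obstruction}(b) refutes (ii), and applied to $h=\phi_n\oplus\psi_n$ with large $n$ it refutes (iv).

Let $d(x,y)$ be the infimum of the weights of all sequences of steps from $x$ to $y$, the empty sequence included. It is Borel, real valued and subadditive, with $d(x,x)=0$. If $\varrho\le d$ were additive and Borel, then $1+\varrho$ would calibrate $\pi_0$. This refutes (v).

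For the corollary, let $(g_j)$ enumerate $G$. The Bernoulli extension of the shift on $[0,1]^G$ is the shift on $([0,1]^2)^G$, which is isomorphic to it. Finally, $d(x,g_jx)\le j+5$ and $d(x,gx)\ge-d(gx,x)$ give the boundedness.
\end{proof}

The case $G=\mathrm{SL}_3(\Z)$ shows that this failure is independent of the one found in \cite{AP}. By Popa's cocycle superrigidity theorem \cite{Pop}, every additive Borel function on the orbit relation of its Bernoulli shift has the form $u(y)-u(x)$ with $u$ Borel. So every calibration there is a sum of Borel potentials, and by Lemma \ref{trunc} every calibrated finite plan is optimal. Nevertheless, cyclical monotonicity does not imply optimality on this relation.

\begin{proof}[Proof of Proposition \ref{frames}]
We treat both cases together, putting $n=k=\infty$ in case (a). Outer steps are admitted only in case (a). Let
\[
\kappa=\eps/2,\qquad\lambda=1-\frac{\kappa^2}{4\Delta^2},\qquad N=6400 .
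\]
Choose $t$ so large that $\rho:=\lambda^{2t}\le1/(2560N)$, and put $r=2t+80$.

We shall use that a Borel graph of bounded degree has a proper Borel colouring with finitely many colours and a maximal independent set which is Borel \cite{KST}.

\medskip\noindent{\bf Step 1: an expanding subset.}
This is a standard exhaustion; compare \cite{Ele}. Call a finite connected set $F\subseteq X'$ with $|F|\le n$ \emph{loose in $X'$} if fewer than $\kappa|F|$ edges join it to $X'\setminus F$.

The finite connected sets fall into countably many Borel families, in each of which the closed neighbourhoods of the members are pairwise disjoint. Indeed, for each $l$ colour $X$ so that distinct points at distance at most $2l$ get different colours, and sort the connected sets of cardinality $l$ by their sets of colours.

Run through these families, visiting each one infinitely often. Starting from $X'=X$, remove at each stage all members which are loose in the current set $X'$, together with their neighbours in $X'$. Let $X_0$ be the set of points which are never removed.

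By the mass transport principle the removed neighbours have total measure at most $\kappa$. Deleting them and $X_0$ leaves finite components with at most $n$ points. If $\mu(X_0)<\eps/2$, we would have deleted measure less than $\eps$. This contradicts the hypothesis; in case (a) we delete in addition the components above a sufficiently large cardinality. Hence $\theta:=\mu(X_0)\ge\eps/2$.

A set which is loose in $X_0$ would be loose at all late stages, and would have been removed. Summing over components, we see that every finite $F\subseteq X_0$ with $|F|\le n$ is joined to $X_0\setminus F$ by at least $\kappa|F|$ edges.

Let $Q$ be the lazy random walk on the graph induced on $X_0$, which moves to each neighbour with probability $1/(2\Delta)$. On each class it is a symmetric, stochastic, positive semidefinite matrix. For $f$ supported by a set $F$ as above, apply the edge bound to the level sets of $f^2$. With sums over the edges of the induced graph, we get
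\[
\kappa\|f\|_2^2\le\sum|f(x)^2-f(y)^2|\le\Big(\sum(f(x)-f(y))^2\Big)^{1/2}(2\Delta)^{1/2}\|f\|_2 .
\]
Since $\langle f,(I-Q)f\rangle=\frac1{2\Delta}\sum(f(x)-f(y))^2$, this is Cheeger's inequality
\begin{equation}\label{cheeger}
\|\I_FQ\I_F\|_{\ell^2\to\ell^2}\le\lambda .
\end{equation}
Put $P=Q^{2t}$. In case (a) we get $\|P\|\le\rho$ on each class. In case (b), \eqref{cheeger} applies to the intersection of $X_0$ with any ball of radius $kr$, since such a ball has at most $(\Delta+1)^{kr}\le n$ points. In both cases $P(x,x)\le\rho$.

\medskip\noindent{\bf Step 2: the triples.}
In this step distances refer to the graph induced on $X_0$. Its components are infinite or have more than $n$ points. Hence each ball of radius $40$ has at least $40$ points.

Take a maximal Borel family of disjoint three-point sets of diameter at most $80$, and let $X_1$ be its union. A ball of radius $40$ contains at most two points of $X_0\setminus X_1$. Mass transport gives $40\,\mu(X_0\setminus X_1)\le2\theta$, that is, $\mu(X_1)\ge0.95\,\theta$. Let $\sigma$ permute each triple cyclically, following a Borel linear order.

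\medskip\noindent{\bf Step 3: a random matching.}
We pass to the Bernoulli extension and lift everything constructed so far, keeping the notation. Split each label into countably many independent blocks of $N$ uniform variables. To equivalent points $x<y$ we assign the $j$-th block at $x$, where $j$ is least with $g_jx=y$. In this way each two-point subset of a class has its own independent variables.

We play $N$ rounds. In each round, every two-point set $\{x,y\}\subseteq X_1$ within a class is declared \emph{open} with probability $P(x,y)/4$, independently of everything else. It becomes a pair if both its points are still unmatched and no other set open in this round meets it.

Let $U_i\subseteq X_1$ be the set of points unmatched after round $i$, and let $\theta u_i$ be its measure. Given the earlier rounds, a set $\{x,y\}\subseteq U_{i-1}$ becomes a pair with probability at least
\[
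\tfrac14P(x,y)\big(1-\tfrac14-\tfrac14\big)=\tfrac18P(x,y).
\]
By mass transport, $Q$ is a self-adjoint Markov operator on $L^2$ of the lifted set $X_0$ with normalized measure. In that space
\[
\langle\I_{U_{i-1}},P\I_{U_{i-1}}\rangle=\|Q^t\I_{U_{i-1}}\|_2^2\ge u_{i-1}^2 .
\]
The diagonal terms contribute at most $\rho$, so
\[
u_{i-1}-u_i\ge\tfrac18(u_{i-1}^2-\rho).
\]
As $\rho\le1/800$, the right hand side exceeds $1/6400$ as long as $u_{i-1}>1/20$. Therefore $u_N\le1/20$. Denote the resulting involution by $\iota_0$.

\medskip\noindent{\bf Step 4: removal of the cheap circuits.}
Call a circuit of the frame $(X_1,\sigma,\iota_0)$ \emph{bad} if it is reduced, has at most $k$ steps, uses a pair, and has weight at most $5$. Let $E$ be the set of points at which some bad circuit begins with an $\iota$-step.

Fix $x$ in the original set $X_1$. We estimate the probability, over the labels, that $x\in E$. Consider all formal circuits from $x$, in which a step $z\to\sigma z'$ of weight $-1$ is allowed for any distinct $z,z'\in X_1$ in the class of $x$. Such a circuit can occur only if each set $\{z,z'\}$ which it uses was open in some round. This event has probability at most $NP(z,z')/4$. For a \emph{reduced} circuit these events are independent, which is the reason for Lemma \ref{six}.

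Define non-negative matrices on the class of $x$ by
\[
W(z,\sigma z')=\tfrac N2P(z,z')\quad(z,z'\in X_1),\qquad
M=W+\tfrac14T_\sigma+\sum_{j\ge1}2^{-j-5}T_{g_j}.
\]
Here the other entries of $W$ vanish, and $T_\sigma,T_{g_j}$ are the permutation matrices of the maps indicated. In $M$ each step contributes $2^{-\text{weight}}$ times the bound for its probability. A circuit of weight $w\le5$ satisfies $1\le2^{5-w}$. The union bound therefore gives
\[
\mathbb P(x\in E)\le2^5\sum_{l\ge0}(WM^l)(x,x).
\]
In case (a) we have $\|W\|\le N\rho/2\le\frac14$ and $\|M\|\le\frac14+\frac14+\frac1{32}\le\frac34$. Hence
\begin{equation}\label{rare}
\mathbb P(x\in E)\le2^5\cdot\frac{N\rho}2\cdot4=64N\rho\le\frac1{40}.
\end{equation}

In case (b) there are no outer steps. A formal circuit of at most $k$ steps, together with the $Q$-paths which make up its factors $P(z,z')$, stays within distance $kr$ of $x$. In the union bound we may thus replace $Q$ by $\I_FQ\I_F$, where $F$ is the intersection of this ball with $X_0$. By \eqref{cheeger} we obtain \eqref{rare} again.

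Now dissolve every pair used by a bad circuit, and call the remaining involution $\iota$. The dissolved pairs lie in $E\cup\iota_0E$, which has measure at most $\theta/20$ by \eqref{rare}. Together with Step 3, this shows that the fixed points of $\iota$ in $X_1$ have measure at most $\theta/10$. So the frame has size $\theta$.

Every circuit for $\iota$ is a circuit for $\iota_0$, and none of them is bad. By Lemma \ref{six} all circuits under consideration have weight at least $6$. Moreover $\sigma$ and $\sigma\iota$ move points by at most $2t+80=r$. This proves (a), and it proves (b) on the Bernoulli extension.

\medskip\noindent{\bf Step 5: removal of the labels in case (b).}
We simulate independence at bounded range by a colouring, as in \cite{AW}. Since $N$ and $k$ are finite, there is $L$ such that $\iota x$ is determined by $x$ and the variables of the two-point sets contained in the ball of radius $L$ around $x$. Colour $X$ in a Borel way with finitely many colours, so that distinct points at distance at most $2L$ get different colours.

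Draw independent variables for each two-element set of \emph{colours}, and give to $\{x,y\}$ the variables of its colours. Within each ball of radius $L$ the joint law of the variables is unchanged. Hence so is the probability that $\iota x=x$, for each $x$. By Fubini's theorem, for some outcome of this finite experiment the fixed points of $\iota$ in $X_1$ have $\mu$-measure at most $\theta/10$. For this outcome, Steps 3 and 4 produce a Borel frame on $X$ itself with all the properties required in (b).
\end{proof}

\end{document}
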